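\documentclass[]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{xrem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Sharp growth of the gradient bound]{On the sharp growth in the horizon of the gradient bound for portfolio problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast $\sup_x|D_xG|/G$ can grow with the horizon $T$ for the semilinear parabolic equation of consumption--investment problems in factor models. This quantity controls the hedging demand. We work under Zawisza's assumptions: the data are time independent, Lipschitz and, except for the drift, bounded; the diffusion is uniformly elliptic; the terminal value is bounded away from zero; and the quadratic form in the equation for $\log G$ has eigenvalues in $[\lambda,\Lambda]$, where $0<\lambda<\Lambda$. Put $\delta=\sqrt{1-\lambda/\Lambda}$. We prove that the supremum is $O(1)$, $O(T^{\delta})$ or $O(T^{(1+\delta)/2})$ according as the one-sided Lipschitz constant of the drift is negative, zero or positive. With two or more factors we construct smooth coefficients, independent of $T$, which attain the last two rates up to a constant for all large $T$. The largest rate is also attained by a mean reverting factor. In contrast, the growth is at most $\sqrt T$ if the quadratic form is constant, or if there is one factor and the terminal value equals one.
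\end{abstract}

\maketitle

\section{Introduction}

In a stochastic factor model with power utility, the value function is determined by a positive solution $G$ of a semilinear parabolic equation. The optimal portfolio is the sum of a myopic term and a hedging term, and the latter is linear in $D_xG/G$. Zariphopoulou \cite{Zar} and Pham \cite{Pham} studied this equation for special factor dynamics. Zawisza \cite{Z} allowed several factors, stochastic correlation, consumption and an unbounded Lipschitz drift, and proved that $D_xG/G$ is bounded on $\R^n\times[0,T)$. His argument rests on this bound, which is the radius to which the control set may be truncated. His constants come from the Gronwall inequality and grow at least exponentially with $T$. We ask how far the bound can be improved under the same assumptions.

Global Lipschitz estimates on a finite horizon for equations with unbounded coefficients were also obtained by Porretta and Priola \cite{PP} and by Chaintron \cite{Ch}. Estimates uniform in the horizon are known for a constant diffusion matrix when the drift brings distant trajectories together; see Fleming and McEneaney \cite{FM} and Conforti \cite{Co}. Without such a condition, the oscillation of $\log G$ may be of order $T$. Hamilton's estimate for the heat equation \cite{Ha} bounds $|D_x\log G|^2$ by this oscillation, and so suggests the rate $\sqrt T$. We show that this rate is false in general, even for linear equations.

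The closest sharp result known to us is due to Khanin, Khmelev and Sobolevskii \cite{KKS}. They treated the first order equation $S_t+\frac12|D_xS|^2+U(x,t)=0$ with $U$ and $D_xU$ bounded, and found that the largest possible velocity of a minimizer on a horizon $T$ is of order $\log T$. In our problem the quadratic form depends on the state, as it does under stochastic correlation, and the rate becomes a power of $T$.

Several ideas used below come from earlier work. Cardaliaguet \cite{Ca} and Cannarsa and Cardaliaguet \cite{CC} derived H\"older estimates for first order and for superquadratic second order equations with rough coefficients from a weak reverse H\"older inequality for optimal paths. They also showed that Lipschitz estimates can fail, by making motion along a power curve cheap \cite[Section 5]{CC}. Our upper and lower bounds adapt these two ideas. The first relation in \eqref{ident} below is the critical relation for one-dimensional reverse H\"older inequalities, cf.\ D'Apuzzo and Sbordone \cite{DS}. A moving step potential, and the gluing of examples for different horizons, appear in \cite{KKS}. Long and Zhao \cite[Appendix D]{LZ} used a drift of linear growth to convert dependence on space into dependence on time, in a counterexample to a Hessian estimate. What has to be done here is to pass between the time scales $1/\sup|D_x\log G|$ and $T$, in the presence of noise and an unbounded drift, with no loss in the exponent.

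Let $\Gamma(T)=\sup_x|D_xG(x,0)|/G(x,0)$ for the horizon $T$. Assume the hypotheses of \cite{Z}, which are (H1)--(H3) below. Let the quadratic form in the equation for $\log G$ have eigenvalues in $[\lambda,\Lambda]$, where $0<\lambda<\Lambda$, and let $\kappa$ be a one-sided Lipschitz constant of the drift. Put
\begin{equation}\label{nu}
\delta=\sqrt{1-\frac{\lambda}{\Lambda}},\qquad
\nu=\begin{cases}0,&\kappa<0,\\ \delta,&\kappa=0,\\ (1+\delta)/2,&\kappa>0.\end{cases}
\end{equation}
Our results are as follows.
\begin{enumerate}
\item We have $\Gamma(T)\le C(1+T)^\nu$. In particular, the growth is always sublinear.
\item For $n\ge2$ factors, every $\kappa\ge0$ and all $\lambda<\Lambda$, one fixed set of smooth coefficients gives $\Gamma(T)\ge T^\nu/C$ for all large $T$. The drift can be taken linear and the diffusion matrix constant.
\item For $n\geq2$ the rate $T^{(1+\delta)/2}$ is also attained by a gradient drift with $x^*b(x)\le\frac12-\frac12|x|^2$.
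\item If the quadratic form is constant, or if $n=1$ and the terminal value equals one, the optimal bound for Lipschitz drifts is $\sqrt T$.
\item In the one-stock market of Section 2, with relative risk aversion $R\ne1$, the least exponent which bounds the growth of the optimal stock position in all such markets is $\frac12+\frac12\sqrt{1-\min(R,1/R)}$.
\end{enumerate}
These statements concern the supremum over $x$, as does the estimate in \cite{Z}. In our examples the points where the gradient is large move to infinity with $T$, and we make no claim of growth at a fixed point.

Section 2 presents the equation and its control representation. Section 3 contains the upper estimates and the construction of the example. The main result, Theorem \ref{main}, is in Section 4. Items (3)--(5) are proved in Section 5.

\section{The equation}

We study the Cauchy problem
\begin{equation}\label{eq}
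G_t+\frac12\Tr(\Sigma(x)D_x^2G)+\frac1{2G}D_x^*G\,A(x)D_xG+b^*(x)D_xG+\theta(1-k)G^k+h(x)G=0
\end{equation}
on $\R^n\times[0,T)$, with $G(x,T)=\beta(x)$. Here $\theta\ge0$, $k\in\R$, and a star denotes transposition. Our assumptions are the following.

\smallskip
{\it H1)} The function $h$ is bounded and Lipschitz. The function $b$ is Lipschitz, and $\kappa\in\R$ satisfies
\[
(x-\bar x)^*(b(x)-b(\bar x))\le\kappa|x-\bar x|^2,\qquad x,\bar x\in\R^n.
\]

{\it H2)} The function $\beta$ is bounded and Lipschitz, and $\inf\beta>0$.

\smallskip
{\it H3)} The matrices $\Sigma$ and $A$ are symmetric, bounded and Lipschitz, $\Sigma$ is uniformly positive definite, and for some $0<\lambda<\Lambda$
\[
\lambda I\le Q(x):=\Sigma(x)+A(x)\le\Lambda I,\qquad x\in\R^n.
\]

These are conditions (A1), (A2) and (A3') of \cite{Z}, with names given to three constants. Indeed, (A3') asks that $\mu\Sigma+A$ be uniformly positive definite for some $\mu\in(0,1)$. As $\Sigma$ is bounded and positive, this is equivalent to the same property of $Q$. Condition (A3) of \cite{Z} is a special case.

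By \cite[Theorem 4.1 and Propositions 3.1, 3.2]{Z}, problem \eqref{eq} has a positive solution $G\in C^{2,1}(\R^n\times[0,T))\cap C(\R^n\times[0,T])$ such that $G$, $1/G$ and $D_xG$ are bounded. We consider only solutions in this class. The function $u=\log G$ satisfies
\begin{equation}\label{log}
u_t+\frac12\Tr(\Sigma D_x^2u)+\frac12D_x^*u\,Q\,D_xu+b^*D_xu+g=0,\qquad g:=h+\theta(1-k)e^{(k-1)u}.
\end{equation}
The last expression is nonincreasing in $u$. Hence the difference of two solutions satisfies a linear equation with a drift of at most linear growth and a nonpositive zero order coefficient. The maximum principle holds for bounded solutions of such equations. In particular $G$ is unique, and $\Gamma(T)=\sup_x|D_xu(x,0)|$ is well defined.

The following market is a typical source of \eqref{eq}. The factor $X$ and the stock price $P$ satisfy
\begin{equation}\label{market}
\begin{cases}
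dX_t=b_0(X_t)\,dt+dW_t,\\
dP_t/P_t=[r_f(X_t)+\mu(X_t)]\,dt+\rho^*(X_t)\,dW_t+\sqrt{1-|\rho(X_t)|^2}\,dW^0_t,
\end{cases}
\end{equation}
where $(W^0,W)$ is a Brownian motion in $\R^{1+n}$. The drift $b_0$ is Lipschitz. The short rate $r_f$, the risk premium $\mu$ and the correlation vector $\rho$ are bounded and Lipschitz, with $|\rho|\le1$. For the utility $v^{1-R}/(1-R)$ of terminal wealth, where $R>0$ and $R\neq1$, the value function is $v^{1-R}G(x,t)/(1-R)$. Here $G$ solves \eqref{eq} with $\theta=0$, $\beta\equiv1$ and
\begin{equation}\label{dict}
\Sigma=I,\quad A=\frac{1-R}{R}\rho\rho^*,\quad b=b_0+\frac{1-R}{R}\mu\rho,\quad h=(1-R)\Big(r_f+\frac{\mu^2}{2R}\Big).
\end{equation}
The optimal fraction of wealth held in the stock is (cf.\ \cite[Section 2]{Z})
\begin{equation}\label{pi}
\hat\pi(x,t)=\frac1R\big[\mu(x)+\rho^*(x)D_xu(x,t)\big].
\end{equation}

We return to the general equation. The letter $C$ denotes positive constants which may depend on the coefficients and parameters, but never on $T$. We put
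\[
L=\max\Big(1,\sup_{\R^n\times[0,T)}|D_xu|\Big),\qquad K=\frac\Lambda\lambda,\qquad c=\frac1{1+\delta},\qquad \gamma=2c-1,\qquad r(s)=\int_0^se^{-2\kappa l}\,dl .
\]
Then $\frac12<c<1$, $0<\gamma<1$, and
\begin{equation}\label{ident}
c^2=\gamma K,\qquad \frac1{1+\gamma}=\frac{1+\delta}2,\qquad\frac{1-\gamma}{1+\gamma}=\delta .
\end{equation}
The matrix $\sigma=\Sigma^{1/2}$ is bounded and Lipschitz. A \emph{control} is a progressively measurable $\R^n$-valued process $a$ with $\E\int|a_s|^2ds<\infty$, defined on some filtered space with a Brownian motion $W$. The corresponding state and running cost are
\[
dY_s=[b(Y_s)+a_s]\,ds+\sigma(Y_s)\,dW_s,\qquad \ell(x,a)=\tfrac12a^*Q^{-1}(x)a .
\]

\begin{lem}\label{basic}
Assume (H1)--(H3).
\begin{enumerate}[(i)]
\item We have $|g|\le C$, $|g(x,t)-g(\bar x,t)|\le CL|x-\bar x|$ and $|u(x,t)|\le\sup|\log\beta|+C(T-t)$.
\item For every control, with $Y_t=x$, and every stopping time $\tau$ with values in $[t,T]$,
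\begin{equation}\label{ver}
u(x,t)\ge\E\Big[u(Y_\tau,\tau)+\int_t^\tau\big(g(Y_s,s)-\ell(Y_s,a_s)\big)ds\Big].
\end{equation}
There is a control $a$ with state $X$, $X_t=x$, such that $a_s=Q(X_s)D_xu(X_s,s)$. For this pair, which we call optimal, \eqref{ver} is an equality.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Suppose that $\theta(1-k)\neq0$. If $k<1$, a large negative constant is a subsolution of \eqref{log}. If $k>1$, a large positive constant is a supersolution. In both cases $(k-1)u\le C$, which gives the claims about $g$. For $\theta(1-k)=0$ they are obvious. The bound on $u$ then follows from the maximum principle.

(ii) Apply the It\^o formula and the inequality $a^*p-\frac12p^*Qp\le\ell(x,a)$, which is an equality for $a=Qp$. The optimal pair exists by the Girsanov theorem, because $\sigma^{-1}QD_xu$ is bounded.
\end{proof}

For an optimal pair starting from $(x,t)$ we write $\cE_{x,t}(\tau)=\E\int_t^{t+\tau}|a_s|^2ds$. By Lemma \ref{basic},
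\begin{equation}\label{total}
|a_s|\le\Lambda L,\qquad \cE_{x,t}(T-t)\le C(1+T-t).
\end{equation}

\section{Stochastic estimates}

\noindent{\bf Part I. Upper estimates.} In this part we assume (H1)--(H3). We first show that a gradient of size $L$ forces the optimal control to spend energy of order $L$ in a time of order $1/L$. We then bound the part of the total energy \eqref{total} that can be spent so quickly. Let $[Q]$ be the Lipschitz constant of $Q$.

\begin{lem}\label{point}
If $0<\tau\le\min(1,T-t)$, then
\begin{equation}\label{p1}
|D_xu(x,t)|\le C\Big[(1+[Q]L\tau)\sqrt{\cE_{x,t}(\tau)/\tau}+L\sqrt\tau\Big].
\end{equation}
If $0<T-t\le1$, then
\begin{equation}\label{p2}
|D_xu(x,t)|\le C\big[1+(1+[Q]L)L(T-t)\big].
\end{equation}
\end{lem}

\begin{proof}
Let $(X,a)$ be optimal from $(x,t)$. Let $Y$ start from $x+z$ with the control $a-z/\tau$ and the same Brownian motion. The difference $Z=Y-X$ satisfies
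\[
Z_s=\Big(1-\frac{s-t}\tau\Big)z+\int_t^s[b(Y_l)-b(X_l)]\,dl+\int_t^s[\sigma(Y_l)-\sigma(X_l)]\,dW_l .
\]
The Gronwall inequality gives $\E|Z_s|^2\le C|z|^2$ on $[t,t+\tau]$, and then $\E|Z_{t+\tau}|^2\le C\tau|z|^2$. Since $|a|\le\Lambda L$,
\[
\ell(Y,a-z/\tau)-\ell(X,a)\le C\big([Q]L|a||Z|+|a||z|/\tau+|z|^2/\tau^2\big).
\]
Subtract \eqref{ver} for $Y$ from the equality for $X$, both at time $t+\tau$. By Lemma \ref{basic}(i) and the Cauchy--Schwarz inequality,
\[
u(x,t)-u(x+z,t)\le C|z|\Big[L\sqrt\tau+L\tau+(1+[Q]L\tau)\sqrt{\cE_{x,t}(\tau)/\tau}\Big]+C|z|^2/\tau .
\]
Letting $z\to0$ gives \eqref{p1}. For \eqref{p2}, give $Y$ the control $a$ itself and run both processes until $T$. The terms containing $\log\beta$, $g$ and $\ell$ contribute at most $C|z|$, $CL(T-t)|z|$ and $C[Q]L^2(T-t)|z|$ respectively.
\end{proof}

\begin{lem}\label{burst}
There is $\eps_0\in(0,1)$, independent of $T$, such that either $L\le C$, or $L\le C\cE_{x,t}(\eps_0/L)$ for some $(x,t)$ with $T-t\ge\eps_0/L$. In particular, $L\le C(1+T)$.
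\end{lem}

\begin{proof}
We may assume that $L>1$, and choose $(x,t)$ with $|D_xu(x,t)|\ge L/2$. If $T-t<\eps_0/L$, then \eqref{p2} gives $L\le C(1+\eps_0L)$ with $C$ independent of $\eps_0$. We fix $\eps_0$ so small that this implies $L\le 2C$. If $T-t\ge\eps_0/L$, then \eqref{p1} with $\tau=\eps_0/L$ gives $L\le C(1+\cE_{x,t}(\tau))$. The last claim follows from \eqref{total}.
\end{proof}

Now fix $(x,t)$, and shift time so that the initial time is $0$ and the horizon is $S=T-t$. Let $\tilde b$ be the convolution of $b$ with a smooth probability density supported in the unit ball. Then $|b-\tilde b|\le C$, the first and second derivatives of $\tilde b$ are bounded, and the Jacobian satisfies $z^*D\tilde b\,z\le\kappa|z|^2$. Define the least action
\[
\cA(y,s)=\min\Big\{\int_0^s|\dot\eta-\tilde b(\eta)|^2dl:\ \eta\in H^1([0,s];\R^n),\ \eta(0)=x,\ \eta(s)=y\Big\}.
\]
The minimum is attained, by the direct method. Along a minimizer, $v=\dot\eta-\tilde b(\eta)$ satisfies the Euler--Lagrange equation
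\begin{equation}\label{EL}
\dot v=-D\tilde b(\eta)^*v .
\end{equation}
The next lemma is a deterministic inequality of Hardy type. It is the source of the exponent.

\begin{lem}\label{hardy}
Let $\xi$ be Lipschitz on $[0,S]$ and of class $C^1$ on $[0,S)$, with $\xi(0)=x$. Put $\cB(s)=\int_0^s|\dot\xi-\tilde b(\xi)|^2dl$. Then for $0<\tau\le S$
\[
(1-c)\frac{\cB(\tau)}{r(\tau)^\gamma}\le\frac{\cB(S)}{r(S)^\gamma}+\gamma\int_\tau^S\big[\cB(s)-K\cA(\xi(s),s)\big]\frac{r'(s)}{r(s)^{1+\gamma}}\,ds .
\]
\end{lem}

\begin{proof}
Write $\alpha=\dot\xi-\tilde b(\xi)$, $\cA(s)=\cA(\xi(s),s)$ and $\cJ=\cB-c\cA$. Clearly $0\le\cA\le\cB$, so $(1-c)\cB\le\cJ\le\cB$. Continuing a minimizer along $\xi$ shows that $\cB-\cA$ is nondecreasing. Hence $\cJ$ is nondecreasing and $\cA$ is differentiable almost everywhere.

Let $s<S$ be a point of differentiability, and let $\eta,v$ correspond to a minimizer for $\cA(s)$. By \eqref{EL}, the function $l\mapsto e^{2\kappa l}|v(l)|^2$ is nondecreasing. Therefore
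\begin{equation}\label{vend}
\cA(s)=\int_0^s|v|^2dl\le|v(s)|^2\,r(s)/r'(s).
\end{equation}
Extend $\eta$ to $[0,s+\eps]$ as a solution of the Euler--Lagrange equation, and put
\[
w=\xi(s+\eps)-\eta(s+\eps)=\eps(\alpha(s)-v(s))+o(\eps).
\]
The path $\eta(l)+lw/(s+\eps)$ is admissible for $\cA(s+\eps)$. Integration by parts and \eqref{EL} show that its action is $\int_0^{s+\eps}|v|^2dl+2v(s+\eps)^*w+O(|w|^2)$. Thus $\cA'(s)\le2v(s)^*\alpha(s)-|v(s)|^2$. Together with \eqref{vend}, this gives at the point $s$
\[
\cJ'\ge|\alpha-cv|^2+c(1-c)|v|^2\ge c(1-c)\cA\,r'/r .
\]
Since $c(1-c)+\gamma c=c^2=\gamma K$, we obtain
\[
(\cJ r^{-\gamma})'\ge\gamma(K\cA-\cB)\,r'r^{-1-\gamma}\qquad\text{almost everywhere}.
\]
The singular part of the derivative of $\cJ r^{-\gamma}$ is nonnegative, because $\cJ$ is nondecreasing. Integration over $[\tau,S]$ completes the proof.
\end{proof}

We also need a Harnack inequality in the form introduced by Li and Yau \cite{LY}. The constant in its leading term must be exact, while the remainder may contain $L$.

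\begin{lem}\label{harnack}
For $y\in\R^n$ and $0<s\le S$,
\[
u(y,s)-u(x,0)\le\frac{\cA(y,s)}{2\lambda}+C\Big(\sqrt{s\cA(y,s)}+s+L\sqrt{s\wedge1}\Big).
\]
\end{lem}

\begin{proof}
Let $\eta,v$ correspond to a minimizer for $\cA(y,s)$. Solve $dV_l=-V_l\,dl+\sigma(\eta(l)+V_l)\,dW_l$ with $V_0=0$. Since $\sigma$ is bounded, $\E|V_l|^2\le C(l\wedge1)$. The process $Y=\eta+V$ is the state for the control $a=v+\tilde b(\eta)-b(Y)-V$, and $|a-v|\le C(1+|V|)$. Hence
\[
\E\int_0^s\ell(Y_l,a_l)\,dl\le\frac1{2\lambda}\Big(\sqrt{\cA(y,s)}+C\sqrt s\Big)^2 .
\]
Now use \eqref{ver} and the inequality $u(y,s)\le \E u(Y_s,s)+L\E|V_s|$.
\end{proof}

Put $\Theta=1$ if $\kappa<0$, $\Theta=(1+T)^{1-\gamma}$ if $\kappa=0$, and $\Theta=1+T$ if $\kappa>0$. By \eqref{ident}, $\Theta=(1+T)^{\nu(1+\gamma)}$ in all three cases.

\begin{prop}\label{decay}
For all $(x,t)$ and $0<\tau\le\min(1,T-t)$,
\[
\cE_{x,t}(\tau)\le C\big(1+\Theta\tau^\gamma+L\tau^{\gamma/2}\big).
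\]
\end{prop}

\begin{proof}
We keep the shifted time and write $\cE=\cE_{x,t}$. Let $(X,a)$ be the optimal pair. To remove the noise, put $\xi=X-U$, where
\[
dU_s=-U_s\,ds+\sigma(X_s)\,dW_s,\qquad U_0=0 .
\]
Then $\E|U_s|^2\le C(s\wedge1)$ and $\dot\xi=b(X)+a+U$. Thus almost every path of $\xi$ satisfies the assumptions of Lemma \ref{hardy}, and $|\dot\xi-\tilde b(\xi)-a|\le C(1+|U|)$. For $E(s)=\E\cB(s)$ we get $|\sqrt{E(s)}-\sqrt{\cE(s)}|\le C\sqrt s$. In particular,
\begin{equation}\label{EE}
E(s)\le\cE(s)+C\sqrt{sE(s)},\qquad E(S)\le C(1+S).
\end{equation}
The equality in \eqref{ver} yields
\[
\frac{\cE(s)}{2\Lambda}\le\E u(X_s,s)-u(x,0)+Cs\le\E u(\xi(s),s)-u(x,0)+Cs+CL\sqrt{s\wedge1}.
\]
Apply Lemma \ref{harnack} at the point $y=\xi(s)$ and take expectations. By the Jensen inequality, $\cA\le\cB$ and \eqref{EE},
\[
\E\big[\cB(s)-K\cA(\xi(s),s)\big]\le C\Big(\sqrt{sE(s)}+s+L\sqrt{s\wedge1}\Big).
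\]
Let $B=\sup_{\tau\le s\le S}E(s)r(s)^{-\gamma}$, which is finite. We use Lemma \ref{hardy} at every point of $[\tau,S]$, take expectations and insert the last inequality. This gives
\[
B\le C\Big[(1+S)r(S)^{-\gamma}+\sqrt B\,I_1+I_2+LI_3\Big],
\]
where
\[
I_1=\int_0^S\frac{\sqrt s\,r'}{r^{1+\gamma/2}}\,ds,\qquad I_2=\int_0^S\frac{s\,r'}{r^{1+\gamma}}\,ds,\qquad I_3=\int_\tau^\infty\frac{\sqrt{s\wedge1}\,r'}{r^{1+\gamma}}\,ds .
\]
On $(0,1]$ the functions $r(s)/s$ and $r'(s)$ lie between positive constants, so $I_1$ and $I_2$ converge at $0$. If $\kappa\ne0$, their integrands decay exponentially, and $I_1+I_2\le C$. If $\kappa=0$, then $r(s)=s$ and $I_1^2+I_2\le CS^{1-\gamma}$. In every case $I_1^2+I_2\le C\Theta$. Since $\sqrt s\le s^{\gamma/2}$ on $(0,1]$, we have $I_3\le C\tau^{-\gamma/2}$. Finally, $(1+S)r(S)^{-\gamma}$ is at most $C\tau^{-\gamma}$ if $S\le1$, and at most $C\Theta$ if $S\ge1$. Consequently
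\[
B\le C\big(\tau^{-\gamma}+\Theta+L\tau^{-\gamma/2}\big),
\]
and the claim follows from $\cE(\tau)\le2E(\tau)+C\tau\le C(B\tau^\gamma+1)$.
\end{proof}

\noindent{\bf Part II. The example.} Let $n=2$, $\kappa\ge0$, $\theta=0$ and $\beta\equiv1$. The plane will be divided by a curve, which we call the front. Above the front, control is cheap and there is a running reward. Below it, control is expensive and there is no reward. The first factor starts so far away that it serves as an almost exact clock, so the second factor sees a moving front. We choose its motion so that following the front from the start is cheaper, by an amount of order $T^\nu$, than catching up with it at any later time.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. Let $q$ and $\varsigma$ be smooth positive functions which are constant on each of these half-lines. Assume that $q$ is nondecreasing, with $q(-1)=\lambda$ and $q(0)=\Lambda$. Let $q_1,\sigma_1$ be any positive constants. For the function $F$ defined below, put $y(x)=x_2-F(x_1)$ and
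\begin{equation}\label{coef}
b(x)=(-x_1,\kappa x_2)^*,\quad\Sigma=\diag\big(\sigma_1^2,\varsigma^2(y)\big),\quad Q=\diag\big(q_1,q(y)\big),\quad A=Q-\Sigma,\quad h=\chi(y).
\end{equation}

For a large integer $N$ let $T_N=N^{2/\delta}$, $\varrho(s)=1/N+r(s)$, and
\[
\zeta(\varrho)=(N\varrho)^c-N^{1/4}\sqrt\varrho,\qquad\bar\zeta(\varrho)=(N\varrho)^c-cN^{1/4}\sqrt\varrho .
\]
Since $c>1/2$, for $\varrho\ge1/N$ we have $0<\zeta<\bar\zeta$ and $0<\bar\zeta'\le N$. With $w=N^c\varrho^{\gamma/2}$ we can write $\zeta^2/\varrho=(w-N^{1/4})^2$ and $\bar\zeta'=c\varrho^{-1/2}(w-\frac12N^{1/4})$. Using $c^2=\gamma K$, we obtain the identity on which the example is based:
\begin{equation}\label{key}
\frac{\bar\zeta'(\varrho)^2}{K}=\frac{d}{d\varrho}\frac{\zeta(\varrho)^2}{\varrho}+\frac{\gamma\sqrt N}{4\varrho}.
\end{equation}
Define
\[
f_N(s)=\chi(2Ns)\,\chi(T_N-s)\,e^{\kappa s}\zeta(\varrho(s))\quad\text{for }s\ge-\tfrac1{2N},\qquad f_N(s)=0\quad\text{otherwise}.
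\]
For large $N$ we have $\varrho(s)\ge1/(3N)$ when $s\ge-1/(2N)$. Thus $f_N$ is smooth and supported in $[-1,T_N+1]$, and $|f_N^{(j)}|\le C_je^{C_jT_N}$ with $C_j$ independent of $N$. On $[0,T_N]$ we have $f_N(s)=e^{\kappa s}\zeta(\varrho(s))$. Choose $N_0$ so large that these facts, and the inequality $2^N-T_N-1>2^{N-1}+1$, hold for all $N\ge N_0$. Put
\[
F(x_1)=\sum_{N\ge N_0}f_N(2^N-\log x_1)\quad\text{for }x_1>0,\qquad F(x_1)=0\quad\text{for }x_1\le0 .
\]
The terms have disjoint supports, and $x_1\ge\exp(2^{N-1})$ on the support of the $N$-th term. There, for $j\ge1$,
\begin{equation}\label{Fder}
|F^{(j)}(x_1)|\le C_j'e^{C_j'T_N}x_1^{-1}\le C_j''x_1^{-1/2}.
\end{equation}
Hence $\Sigma$, $A$ and $h$ are smooth and bounded together with all their derivatives. They do not depend on $T$. Conditions (H1)--(H3) hold, with the interval in (H3) enlarged if $q_1\notin[\lambda,\Lambda]$. In this part $\delta,\nu,c,\gamma,K$ are always computed from $\lambda=q(-1)$ and $\Lambda=q(0)$.

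Let $T$ be large. We use the term with index $N=\lfloor\eps_1T^\nu\rfloor$, and write $M(s)=\zeta(\varrho(s))^2/\varrho(s)$. Note that $\varrho(T)\le2T$ if $\kappa=0$, and $\varrho(T)\le C$ if $\kappa>0$. By \eqref{ident} we can therefore fix $\eps_1\in(0,1)$, independent of $T$, so that
\begin{equation}\label{budget}
M(T)\le N^{1+\gamma}\varrho(T)^\gamma\le2\lambda T .
\end{equation}
Since $\delta\le\nu<1$, we have $N_0\le N\le T\le T_N$ for large $T$. In particular $\log(N\varrho(T))\le C\log N$. Put
\[
m(s)=\exp(2^N-s),\qquad\omega_N=\exp(-2^{N-2}).
\]
For every fixed $C$, both $e^{CT}\omega_N$ and $T^Ce^{-\sqrt N/C}$ tend to $0$ as $T\to\infty$. For $s\in[0,T]$ we have $F(m(s))=f_N(s)$ and $m(s)\ge\omega_N^{-2}$. Integrating \eqref{Fder} with $j=1$ gives
\begin{equation}\label{clock}
|F(x_1)-f_N(s)|\le C\Big|\sqrt{\max(x_1,0)}-\sqrt{m(s)}\Big|\le C\omega_N|x_1-m(s)|,\qquad x_1\in\R .
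\end{equation}

By Lemma \ref{burst} and \eqref{total}, optimal controls are bounded by $CT$. All controls used below will satisfy this bound. For such a control and $Y_t=x$, the process $Y_{1,s}-m(s)$ solves $dZ_s=(-Z_s+a_{1,s})\,ds+\sigma_1dW_{1,s}$. Therefore
\begin{equation}\label{clock2}
\Big(\E\sup_{t\le s\le T}|Y_{1,s}-m(s)|^2\Big)^{1/2}\le|x_1-m(t)|+CT .
\end{equation}
The integrand in \eqref{ver} equals $\Pi(y(Y_s),a_s)$, where
\[
\Pi(y,a)=\chi(y)-\frac{a_1^2}{2q_1}-\frac{a_2^2}{2q(y)} .
\]
This function is nondecreasing in $y$. For $|a|\le CT$, its absolute value and its Lipschitz constant in $y$ are at most $CT^2$.

\begin{lem}\label{mono}
For large $T$, all $t\in[0,T]$ and all $x,\bar x\in\R^2$ with $x_2\le\bar x_2$,
\[
u(x,t)\le u(\bar x,t)+T^{-2}\big(1+|x_1-m(t)|+|\bar x_1-m(t)|\big).
\]
\end{lem}

\begin{proof}
Denote the expression in the last bracket by $w$. Let $(X,a)$ be optimal from $(x,t)$, and let $\bar X$ start from $\bar x$ with the same control and noise. Put $\Delta=X_2-\bar X_2$ and $\Phi=F(X_1)-F(\bar X_1)$, so that $y(X)-y(\bar X)=\Delta-\Phi$. By \eqref{clock} and \eqref{clock2}, $\E\Phi_s^2\le(CT\omega_Nw)^2$.

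The process $\Delta$ starts from a nonpositive value. Its drift is $\kappa\Delta$, and its diffusion coefficient is bounded by $C(|\Delta|+|\Phi|)$. The It\^o formula for the square of the positive part gives
\[
\E(\Delta_s^+)^2\le C\int_t^s\big[\E(\Delta_l^+)^2+\E\Phi_l^2\big]dl,
\]
so $\E\Delta_s^+\le Ce^{CT}\omega_Nw$. By \eqref{ver} with $\tau=T$ and the properties of $\Pi$,
\[
u(x,t)-u(\bar x,t)\le CT^2\,\E\int_t^T(\Delta_s^++|\Phi_s|)\,ds\le Ce^{CT}\omega_Nw\le T^{-2}w. \qedhere
\]
\end{proof}

We shall compare the values of $u(\cdot,0)$ at the points
\[
x^{\uparrow}=\big(m(0),\bar\zeta(1/N)\big),\qquad x^{\downarrow}=\big(m(0),-1\big).
\]
They are the ends of a vertical segment of length at most $2$. First we follow the front from $x^\uparrow$.

\begin{lem}\label{ride}
Put $u_*=u(x^\uparrow,0)-N/(4\lambda)$. For large $T$, all $s\in[0,T]$ and all $x$ with $x_2\le f_N(s)$,
\begin{equation}\label{rideineq}
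u(x,s)\le u_*+\frac{M(s)}{2\lambda}-s+T^{-1}\big(1+|x_1-m(s)|\big).
\end{equation}
Moreover, $u_*\ge-1$.
\end{lem}

\begin{proof}
Let $Y$ start from $x^\uparrow$ at time $0$, with the deterministic control
\[
a_{1,s}=0,\qquad a_{2,s}=e^{-\kappa s}\bar\zeta'(\varrho(s)).
\]
It is bounded by $N\le T$. Since $\varrho'(s)=e^{-2\kappa s}$, we have $e^{-\kappa s}Y_{2,s}=\bar\zeta(\varrho(s))+\cN_s$, where $\cN$ is a continuous martingale with $\cN_0=0$ and $\langle\cN\rangle_s\le C\varrho(s)$. The exponential martingale inequality gives, for each $s$,
\begin{equation}\label{bad}
\PP\big(Y_{2,s}<f_N(s)\big)=\PP\Big(\cN_s<-(1-c)N^{1/4}\sqrt{\varrho(s)}\Big)\le e^{-\sqrt N/C}.
\end{equation}
Outside this event, $y(Y_s)\ge-|F(Y_{1,s})-f_N(s)|$. By \eqref{clock} and \eqref{clock2},
\[
\E\,\Pi(y(Y_s),a_s)\ge\Pi(0,a_s)-CT^2\big(e^{-\sqrt N/C}+T\omega_N\big)\ge1-\frac{a_{2,s}^2}{2\Lambda}-T^{-3}.
\]
We have $M(0)=N(1-N^{-1/4})^2$. Hence \eqref{key} gives, for large $T$,
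\[
\frac1K\int_0^sa_{2,l}^2\,dl=\frac1K\int_{1/N}^{\varrho(s)}\bar\zeta'(\varrho)^2d\varrho=M(s)-M(0)+\frac{\gamma\sqrt N}4\log(N\varrho(s))\le M(s)-\frac N2 .
\]
It follows from \eqref{ver} that
\[
\E u(Y_s,s)\le u_*+\frac{M(s)}{2\lambda}-s+T^{-2}.
\]
Outside the event in \eqref{bad} we can apply Lemma \ref{mono} with $\bar x=Y_s$. On that event we use $|u|\le CT$. Since $a_1=0$, we have $\E|Y_{1,s}-m(s)|\le C$. Thus
\[
u(x,s)\le\E u(Y_s,s)+T^{-2}\big(C+|x_1-m(s)|\big)+CTe^{-\sqrt N/C},
\]
which proves \eqref{rideineq}. Finally, take $s=T$ and $x=(m(T),f_N(T))$ in \eqref{rideineq}. As $u(\cdot,T)=0$, inequality \eqref{budget} gives $u_*\ge-1/T$.
\end{proof}

\begin{prop}\label{gap}
For the coefficients \eqref{coef} and all large $T$,
\[
u(x^\uparrow,0)-u(x^\downarrow,0)\ge\frac N{5\lambda},\qquad N=\lfloor\eps_1T^\nu\rfloor .
\]
\end{prop}

\begin{proof}
Let $(X,a)$ be optimal from $(x^\downarrow,0)$. Put $Z_s=e^{-\kappa s}X_{2,s}+1$, so that $Z_0=0$, and let
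\[
\tau=\inf\{s\ge0:\ Z_s=\zeta(\varrho(s))\}\wedge T .
\]
For $s\le\tau$ we have $X_{2,s}\le f_N(s)-e^{\kappa s}\le f_N(s)-1$, and therefore
\[
\Pi(y(X_s),a_s)\le-\frac{a_{2,s}^2}{2\lambda}+CT^2|F(X_{1,s})-f_N(s)| .
\]
The equality in \eqref{ver}, together with \eqref{clock}, \eqref{clock2} and $u(\cdot,T)=0$, gives
\begin{equation}\label{low1}
u(x^\downarrow,0)\le\E\big[u(X_\tau,\tau)\mathbf 1_{\{\tau<T\}}\big]-\frac1{2\lambda}\E\int_0^\tau a_{2,s}^2\,ds+1 .
\end{equation}
We have $dZ_s=e^{-\kappa s}\big(a_{2,s}\,ds+\varsigma(y(X_s))\,dW_{2,s}\big)$. By the It\^o formula, the drift of $Z_s^2/\varrho(s)$ is
\[
2\,\frac{e^{-\kappa s}Z_s}{\varrho}\,a_{2,s}-\Big(\frac{e^{-\kappa s}Z_s}{\varrho}\Big)^2+\varsigma^2\frac{\varrho'}{\varrho}\le a_{2,s}^2+C\frac{\varrho'}\varrho .
\]
The stochastic integral is a martingale, because $a$ and $\varsigma$ are bounded. Consequently
\begin{equation}\label{low2}
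\E\int_0^\tau a_{2,s}^2\,ds\ge\E\big[M(\tau)\mathbf 1_{\{\tau<T\}}\big]-C\log N .
\end{equation}
Insert \eqref{low2} into \eqref{low1}, and apply \eqref{rideineq} at the point $(X_\tau,\tau)$. The terms containing $M(\tau)$ cancel. By \eqref{clock2}, the last term of \eqref{rideineq} has expectation at most $C$. Using $u_*\ge-1$, we arrive at
\[
u(x^\downarrow,0)\le u_*\PP(\tau<T)+C\log N\le u_*+1+C\log N .
\]
Since $u_*=u(x^\uparrow,0)-N/(4\lambda)$, the proof is complete.
\end{proof}

\section{Main theorem}

\begin{thm}\label{main}
Let $0<\lambda<\Lambda$, $\kappa\in\R$, $\theta\ge0$ and $k\in\R$, and let $\nu$ be given by \eqref{nu}.
\begin{enumerate}[(a)]
\item If (H1)--(H3) hold, then there is a constant $C$, independent of $T$, such that the solution of \eqref{eq} satisfies
\[
\frac{|D_xG(x,t)|}{G(x,t)}\le C(1+T-t)^\nu,\qquad(x,t)\in\R^n\times[0,T).
\]
\item Let $n\ge2$ and $\kappa\ge0$. Take $\beta\equiv1$ and $b(x)=(-x_1,\kappa x_2,-x_3,\dots,-x_n)^*$. There are $\Sigma$, $A$ and $h$, independent of $T$ and bounded together with all their derivatives, such that (H1)--(H3) hold and
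\[
\Gamma(T)\ge T^\nu/C\qquad\text{for all large }T .
\]
One may require in addition either that $\Sigma$ be a prescribed positive multiple of the identity, or that $A\equiv0$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Lemma \ref{burst} and Proposition \ref{decay} with $\tau=\eps_0/L$ give
\[
L\le C\big(1+\Theta L^{-\gamma}+L^{1-\gamma/2}\big).
\]
If $L$ exceeds a suitable constant, the first and last terms are absorbed by the left side. Hence $L^{1+\gamma}\le C\Theta$, that is, $L\le C(1+T)^\nu$. Applying this to the restriction of $G$ to $[t,T]$ gives the claim.

(b) It suffices to treat $n=2$. Indeed, we can give each further coordinate the diagonal entries $\sigma_1^2$ in $\Sigma$ and $q_1$ in $Q$, and the solution does not depend on these coordinates.

Take \eqref{coef} with $q=\lambda+(\Lambda-\lambda)\chi$ and $q_1=\lambda$. The choice $\varsigma\equiv\sigma_1$ gives $\Sigma=\sigma_1^2I$. The choice $\varsigma=\sqrt q$, $\sigma_1=\sqrt\lambda$ gives $A\equiv0$. Let $u$ be the logarithm of the solution for $\theta=0$. Proposition \ref{gap} and the mean value theorem give
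\begin{equation}\label{partial}
\sup_xu_{x_2}(x,0)\ge\frac N{10\lambda}\ge\frac{T^\nu}C,
\end{equation}
which settles the case $\theta(1-k)=0$.

If $\theta(1-k)\ne0$, replace $h$ by $h+h_0$, where $h_0=1$ for $k<1$ and $h_0=-2$ for $k>1$. Let $u^\theta$ be the corresponding solution of \eqref{log}. Then $g\ge1$ in the first case and $g\le-1$ in the second. By the maximum principle, $(k-1)u^\theta\le-|k-1|(T-t)$, so
\[
\int_0^T\sup_x\big|\theta(1-k)e^{(k-1)u^\theta(x,t)}\big|\,dt\le\theta .
\]
A second application of the maximum principle gives $|u^\theta-u-h_0(T-t)|\le\theta$. Therefore $u^\theta(x^\uparrow,0)-u^\theta(x^\downarrow,0)\ge N/(5\lambda)-2\theta$, and we conclude as before.
\end{proof}

\begin{xrem}
For $\theta=0$, $A\equiv0$ and $\kappa>0$, part (b) concerns a linear Feynman--Kac equation with $0\le\log G\le T$, for which $\sup_x|D_x\log G(x,0)|^2$ is of order $T^{1+\delta}$. Thus an estimate of Hamilton's type fails in this class. The choice $\Sigma=\frac\lambda2I$ makes $A$ uniformly positive definite, so the rates are also sharp under condition (A3) of \cite{Z}.
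\end{xrem}

\section{Extensions}

For $\kappa>0$ the second factor in Theorem \ref{main}(b) is transient. Our first extension shows that the same rate occurs for a factor which reverts to the origin.

\begin{thm}\label{ergodic}
Let $n\ge2$. The conclusion of Theorem \ref{main}(b), with $\nu=(1+\delta)/2$, remains true if $b$ is replaced by a suitable smooth Lipschitz gradient field $\hat b$ satisfying $x^*\hat b(x)\le\frac12-\frac12|x|^2$. Here (H1) holds with some $\kappa>0$.
\end{thm}

\begin{proof}
By the reductions in the proof of Theorem \ref{main}(b), it suffices to extend Proposition \ref{gap}, up to an additive constant, to the new drift for $n=2$ and $\theta=0$. Take any coefficients \eqref{coef} with $\kappa=1$. Let $\phi$ be smooth and nonincreasing, with $\phi=1$ on $[0,\frac18]$ and $\phi=0$ on $[\frac14,\infty)$. Put
\[
w(x)=\frac{x_2^2}{1+|x|^2},\qquad\Psi(x)=\frac12|x|^2-x_2^2\phi(w(x)),\qquad\hat b=-D_x\Psi .
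\]
The Hessian of $\Psi$ is bounded, since $|D_x^jw|\le C_j(1+|x|)^{-j}$. As $x^*D_xw\ge0$, we have
\[
x^*D_x\Psi\ge|x|^2-2x_2^2\phi(w)\ge\tfrac12|x|^2-\tfrac12 .
\]
Moreover, $\hat b=b$ on a neighbourhood of the cone $\{3|x_2|\le x_1\}$.

Let $\hat u$ correspond to the drift $\hat b$. By Lemma \ref{burst}, its optimal controls are also bounded by $CT$. Start from $x^\uparrow$ or $x^\downarrow$ with any control bounded by $CT$. The states for $b$ and $\hat b$ coincide until the state $Y$ for $b$ leaves the cone. This requires
\[
3|Y_{2,s}|+|Y_{1,s}-m(s)|\ge m(s)\ge\omega_N^{-2}\qquad\text{for some }s\le T .
\]
Since $\E\sup_{s\le T}|Y_{2,s}|\le CTe^T$, inequality \eqref{clock2} and the Markov inequality bound the probability of this event by $CTe^T\omega_N^2$. Both total payoffs are bounded by $CT^3$. Using the optimal control of each problem in the other one, we get $|\hat u(\cdot,0)-u(\cdot,0)|\le1$ at $x^\uparrow$ and $x^\downarrow$ for large $T$. Hence $\hat u(x^\uparrow,0)-\hat u(x^\downarrow,0)\ge N/(5\lambda)-2$.
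\end{proof}

The second extension shows that, for $\beta\equiv1$, growth faster than $\sqrt T$ requires both a variable matrix $Q$ and at least two factors.

\begin{thm}\label{sqrt}
Assume (H1)--(H3).
\begin{enumerate}[(a)]
\item If $Q$ is constant, then $\Gamma(T)\le C\sqrt{1+T}$.
\item If $n=1$ and $\beta\equiv1$, then $\Gamma(T)\le C\sqrt{1+T}$. If in addition $\kappa\le0$, then $\Gamma(T)\le C$.
\item There is an equation with $n=1$, $\beta\equiv1$ and $Q\equiv1$ such that $\Gamma(T)\ge\sqrt T/C$ for large $T$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Here $[Q]=0$. Fix $\tau\in(0,1)$. Use \eqref{p2} if $T-t\le\tau$, and \eqref{p1} with \eqref{total} otherwise. This gives $L\le C\big(\sqrt{(1+T)/\tau}+L\sqrt\tau\big)$, and it remains to take $\tau$ small.

(b) By Lemma \ref{basic}(i), $|u(x,T-\eps)-u(x,T)|\le C\eps$. Comparing $u$ with its translate in time gives $|u_t|\le C$. Hence $w=u_x(\cdot,0)$ satisfies
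\[
|\Sigma w'+w(Qw+2b)|\le C_0,
\]
with $C_0$ independent of $T$. Suppose that $|w(x_0)|=p$, where $p$ exceeds a large constant. After a reflection we may assume that $w(x_0)=p$. Let $\eps>0$ be small in terms of $\lambda$ and the Lipschitz constant of $b$.

If $b(x_0)\ge-\lambda p/8$, then $b\ge-\lambda p/5$ on the interval $J=[x_0-\eps p,x_0]$. At any point of $J$ where $w=p/2$ we have $w(Qw+2b)\ge\lambda p^2/20>C_0$, so $w'<0$. At the largest such point we would have $w'\ge0$. Hence $w>p/2$ on $J$.

If $b(x_0)<-\lambda p/8$, then $b\le-\lambda p/10$ on $J=[x_0,x_0+\eps p]$. At any point of $J$ where $w=p/(10K)$ we have $w(Qw+2b)\le-\lambda p^2/(100K)<-C_0$, so $w'>0$. At the smallest such point we would have $w'\le0$. Hence $w>p/(10K)$ on $J$.

In both cases the oscillation of $u(\cdot,0)$ is at least $p^2/C$, so $p^2\le CT$. If $\kappa\le0$, then $b$ is nonincreasing and $J$ can be replaced by a half-line. This contradicts the boundedness of $u(\cdot,0)$, so no such $x_0$ exists.

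(c) Take $\Sigma=1$, $A=0$, $\theta=0$, $b(x)=x$ and $h=\chi$. Then $G(x,0)=\E\exp\int_0^T\chi(X_s)\,ds$, where $X_s=e^s(x+\cN_s)$ and $\cN_s=\int_0^se^{-l}dW_l$. We have $\PP(\sup_s\pm\cN_s\ge z)\le e^{-z^2}$ for $z>0$. Therefore $G(1,0)\ge(1-e^{-1})e^T$ and $G(-1-\sqrt T,0)\le2$, and so $\Gamma(T)\ge(T-2)/(2+\sqrt T)$.
\end{proof}

Finally, we apply these results to the optimal portfolio \eqref{pi}.

\begin{cor}
Let $R>0$, $R\ne1$, and put $\nu_R=\frac12+\frac12\sqrt{1-\min(R,1/R)}$. In every market \eqref{market},
\[
\sup_x|\hat\pi(x,0)|\le C(1+T)^{\nu_R}.
\]
If $n=1$ or $\rho$ is constant, then $\nu_R$ can be replaced by $1/2$. On the other hand, for every $\nu'<\nu_R$ there is a market \eqref{market} with $n=2$, $\mu\equiv0$, $r_f\ge0$ and $x^*b_0(x)\le\frac12-\frac12|x|^2$, in which $\sup_x\hat\pi(x,0)\ge T^{\nu'}$ for all large $T$.
\end{cor}

\begin{proof}
By \eqref{dict}, the eigenvalues of $Q$ lie between $1$ and $1/R$. The upper bounds follow from Theorems \ref{main}(a) and \ref{sqrt}.

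For the lower bound fix $\eps\in(0,1)$. Put $\rho_0=\eps+(1-\eps)\chi$ if $R<1$, and $\rho_0=1-(1-\eps)\chi$ if $R>1$. In both cases the function $q=1+\frac{1-R}R\rho_0^2$ is positive and nondecreasing, and $q(-1)/q(0)\to\min(R,1/R)$ as $\eps\to0$. Carry out the construction \eqref{coef} with this $q$, with $\kappa=q_1=\sigma_1=1$ and with $\varsigma\equiv1$. Choose $\eps$ so small that its exponent $\nu$ exceeds $\nu'$. Define the market by
\[
b_0=\hat b,\qquad\mu\equiv0,\qquad\rho(x)=\big(0,\rho_0(y(x))\big)^*,\qquad r_f(x)=\frac{\chi(y(x))-\mathbf 1_{\{R>1\}}}{1-R}.
\]
By \eqref{dict}, its equation is the one in the proof of Theorem \ref{ergodic}, up to a constant added to $h$, which does not affect $D_xu$. As in \eqref{partial}, we get $\sup_xu_{x_2}(x,0)\ge T^\nu/C$. Since $\hat\pi=\rho_0(y)u_{x_2}/R$ and $\rho_0\ge\eps$, the claim follows.
\end{proof}

\begin{thebibliography}{99}

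\bibitem{CC} P. Cannarsa, P. Cardaliaguet, \emph{H\"older estimates in space-time for viscosity solutions of Hamilton--Jacobi equations}, Comm. Pure Appl. Math. 63 (2010), 590--629.

\bibitem{Ca} P. Cardaliaguet, \emph{A note on the regularity of solutions of Hamilton--Jacobi equations with superlinear growth in the gradient variable}, ESAIM Control Optim. Calc. Var. 15 (2009), 367--376.

\bibitem{Ch} L.-P. Chaintron, \emph{Existence and global Lipschitz estimates for unbounded classical solutions of a Hamilton--Jacobi equation}, arXiv:2309.11813.

\bibitem{Co} G. Conforti, \emph{Coupling by reflection for controlled diffusion processes: turnpike property and large time behavior of Hamilton Jacobi Bellman equations}, arXiv:2206.04009.

\bibitem{DS} L. D'Apuzzo, C. Sbordone, \emph{Reverse H\"older inequalities: a sharp result}, Rend. Mat. Appl. (7) 10 (1990), 357--366.

\bibitem{FM} W. H. Fleming, W. M. McEneaney, \emph{Risk-sensitive control on an infinite time horizon}, SIAM J. Control Optim. 33 (1995), 1881--1915.

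\bibitem{Ha} R. S. Hamilton, \emph{A matrix Harnack estimate for the heat equation}, Comm. Anal. Geom. 1 (1993), 113--126.

\bibitem{KKS} K. Khanin, D. Khmelev, A. Sobolevskii, \emph{A blow-up phenomenon in the Hamilton--Jacobi equation in an unbounded domain}, arXiv:math/0312395.

\bibitem{LY} P. Li, S.-T. Yau, \emph{On the parabolic kernel of the Schr\"odinger operator}, Acta Math. 156 (1986), 153--201.

\bibitem{LZ} J. Long, Z. Zhao, \emph{Optimal weighted $L^2$ Hessian estimates for parabolic equations under general diffusion marginals}, arXiv:2608.16119.

\bibitem{Pham} H. Pham, \emph{Smooth solutions to optimal investment models with stochastic volatilities and portfolio constraints}, Appl. Math. Optim. 46 (2002), 55--78.

\bibitem{PP} A. Porretta, E. Priola, \emph{Global Lipschitz regularizing effects for linear and nonlinear parabolic equations}, J. Math. Pures Appl. 100 (2013), 633--686.

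\bibitem{Zar} T. Zariphopoulou, \emph{A solution approach to valuation with unhedgeable risks}, Finance Stoch. 5 (2001), 61--82.

\bibitem{Z} D. Zawisza, \emph{On the parabolic equation for portfolio problems}, Banach Center Publ. 122 (2020). Results are numbered as in the arXiv version.

\end{thebibliography}
\end{document}
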